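# Exact critical statistics of the mobility edge in coupled Poisson and Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact results at a mobility edge are scarce. We consider an $N\times N$ random diagonal matrix coupled to a GOE or GUE matrix by a dense block of strength $N^{-\gamma/2}$, and ask whether the mobility edge stays at the boundary of the overlap of the two spectra. For $5/3<\gamma<2$ we find it inside the overlap, at a depth of order $N^{2\gamma-4}$ from the edge of the semicircle. At $\gamma=2$ it reaches the bulk, where it borders the phase of coexisting localized and ergodic states. Along this whole critical line we prove an exact limit law for the eigenvector intensities. For the GUE we also obtain the full counting statistics, and hence the level-spacing law, as the Poisson average of an explicit Fredholm determinant. One scaled level width controls the crossover. The decoupled statistics are recovered when it vanishes, and extended states when it is sent to infinity after $N$.

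---

Random matrices with a preferred basis are the simplest systems with a localization transition. The Rosenzweig–Porter (RP) ensemble has localized, ergodic and non-ergodic extended phases [1]. Its critical level correlations are known in the unitary class [2], its extended eigenvectors are well understood [3,4], and a mobility edge (ME) has been established for a suitable diagonal part [5]. Lin, Guo and Gong [6] obtained an ME by coupling two blocks whose spectra partly overlap. For a Poisson block coupled to a Gaussian one, they found numerically that the overlapped states are extended for $\gamma<2$, while localized and ergodic states coexist for $\gamma>2$. The transition between these regimes is much less understood. Related block models describe dynamical tunneling, where corrections to the Berry–Robnik spacing law [7] have been derived in two-level approximations [8] and eigenvector weights have been computed numerically [9]. Exact solutions exist for a single level coupled to a random matrix [10,11]. This leaves a natural question: how does the ME, located at the boundary of the overlap for $\gamma<2$, turn into a transition of the entire overlap at $\gamma=2$, and what are the statistics along the way?

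Here we answer this question, with three results. (I) The ME enters the overlapped spectrum for $5/3<\gamma<2$, and it forms one critical line together with the transition at $\gamma=2$. (II) On this line the eigenvector intensities have an explicit law in both symmetry classes. (III) In the unitary class the number of levels in an interval has an explicit generating function. To our knowledge these critical laws are new. The main tool is an exact identity for the spectral flow of a Haar unitary matrix. The proofs are in S1–S5 of the supplementary material.

*Physical model and methods*: The Hamiltonian is

$$
\mathcal H=\begin{pmatrix}H_0&0\\0&H_1\end{pmatrix}+\frac{g}{N^{\gamma/2}}\begin{pmatrix}0&V\\V^\dagger&0\end{pmatrix},\tag{1}
$$

with fixed $g>0$ and independent $N\times N$ blocks. The entries of $H_0=\mathrm{diag}(b_i)$ are i.i.d. with a bounded density $\varrho_0$. The block $H_1$ is GOE ($\beta=1$) or GUE ($\beta=2$) with off-diagonal variance $1/N$, so its density of states is $\varrho_1(E)=\sqrt{4-E^2}/2\pi$. The entries of $V$ are independent standard Gaussians, real for $\beta=1$ and complex for $\beta=2$. Up to scale, Fig. 4 and S5 of Ref. [6] take $\varrho_0$ uniform on $[0,4]$.

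We examine the spectrum near energies $E_N\to E_*$, with $\varrho_0$ continuous and positive at $E_*$. Put $\rho_0=\varrho_0(E_*)$, $\rho_1=\varrho_1(E_*)$ and $\rho=\rho_0+\rho_1$. We assume that, for some $\epsilon>0$,

$$
2-|E_N|\ge N^{-2/3+\epsilon},\qquad \kappa_N:=\pi g^2N^{2-\gamma}\varrho_1(E_N)\to\kappa\in(0,\infty).\tag{2}
$$

Here $\kappa$ is the golden-rule half-width of a Poisson level in units of $1/N$. Condition (2) defines the critical line, which has two branches:

- **(A)** $5/3<\gamma<2$ and $2-|E_N|\sim\kappa^2g^{-4}N^{2\gamma-4}$, so that $\rho_1=0$.
- **(B)** $\gamma=2$ and $|E_*|<2$, so that $\kappa=\pi g^2\rho_1$.

Let $e_n$ and $\psi_n$ be the eigenvalues and unit eigenvectors of $N(\mathcal H-E_N)$. Let $\mathbf p_n\in\ell^1$ list the intensities $|\psi_n(i)|^2$ on the Poisson block in decreasing order. They give the weight $W=\sum_ip_i$ and the inverse participation ratio $I_2=\sum_ip_i^2$ on that block. For a stationary process of density $\rho$, we write $\langle\Phi\rangle$ for the average per level, that is, the expected sum of $\Phi(\mathbf p_n)$ over a unit interval divided by $\rho$.

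*Theory of the critical line*: Let $\{x_i\}$ be a Poisson process of density $\rho_0$ on $\mathbb R$. Let $\chi_i$ be independent standard Gaussians, real or complex according to $\beta$. Define

$$
\mathcal L(x)=\frac{\kappa/\pi}{x^2+\kappa^2},\qquad a_i=\mathcal L(x_i)|\chi_i|^2,\qquad Z=\rho_1+\sum_ia_i .
$$

**Theorem 1 (eigenvectors).** *Let $\beta\in\{1,2\}$ and assume (2). On bounded energy windows, the pairs $(e_n,\mathbf p_n)$ converge in law to a simple stationary marked point process of density $\rho$, which depends only on $\beta,\rho_0,\rho_1,\kappa$. For bounded measurable $\Phi$,*

$$
\langle\Phi\rangle=\frac1\rho\,\mathbb E\Big[Z\,\Phi\big((a_i/Z)^{\downarrow}\big)\Big],\tag{3}
$$

*where $\downarrow$ denotes decreasing order.*

*If $\kappa_N\to0$ in (2) instead, the limit is a Poisson process of density $\rho_0$ with marks $(1,0,0,\dots)$, superposed with an independent Sine$_\beta$ process of density $\rho_1$ with marks $0$. The latter is empty if $\rho_1=0$.*

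A Lorentzian envelope times Porter–Thomas factors is familiar from the extended RP phase [3,4], where the normalization self-averages. At criticality $Z$ stays random, and the exact law is biased by it.

Let $\mathcal N(s)$ be the number of points of the limit process in an interval of length $s$.

**Theorem 2 (levels).** *Let $\beta=2$ and assume (2). For $|w|\le1$,*

$$
\mathbb E\,w^{\mathcal N(s)}=\mathbb E\,\det\big[1+(w-1)\mathcal K\big]_{L^2(-s/2,\,s/2)},\tag{4}
$$

*where, with $\zeta=\kappa+iy$ and $\zeta'=\kappa+iy'$,*

$$
\mathcal K(y,y')=\frac{\zeta'}{\pi}\,\frac{F(\zeta)/F(\zeta')-1}{\zeta^2-\zeta'^2},\qquad
F(\zeta)=e^{\pi\rho_1\zeta^2/\kappa}\prod_i\Big(1+\frac{\zeta^2}{x_i^2}\Big).\tag{5}
$$

At $w=0$, Eq. (4) is the gap probability $\mathcal E(s)$. By the Palm–Khinchin formula, a level spacing exceeds $s$ with probability $-\mathcal E'(s)/\rho$.

The Poisson average can be done in closed form for the second moment. Put $q=\zeta^2-\zeta'^2$, $h=\pi\rho_1/\kappa+\pi\rho_0/\zeta$, $h'=\pi\rho_1/\kappa+\pi\rho_0/\zeta'$ and $c=\pi\rho_0/[\zeta\zeta'(\zeta+\zeta')]$. Then

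$$
\mathbb E\,\mathcal N(\mathcal N-1)=\iint_{[-s/2,s/2]^2}\frac{\zeta\zeta'}{\pi^2}\left[c+hh'-\frac{e^{qh'}+e^{-qh}-2}{q^2}\right]dy\,dy' .\tag{6}
$$

Half the second derivative of (6) in $s$ is the two-level correlation function $R_2(s)$.

**Corollary 3.** *Fix $\rho_0>0$ and $\rho_1\ge0$. The limit process has the following properties, of which (a) and (b) hold for $\beta=1,2$.*

*(a) As $\kappa\to0$, $\mathcal N(s)$ tends in law to the sum of independent Poisson and Sine$_\beta$ counts, and $\langle I_2\rangle\to\rho_0/\rho$. As $\kappa\to\infty$, $\langle I_2\rangle\to0$ and $W$ concentrates at $\rho_0/\rho$.*

*(b) For every $\kappa$, both $\langle W\rangle$ and the compressibility $\chi=\lim_{s\to\infty}\mathrm{Var}\,\mathcal N(s)/(\rho s)$ equal $\rho_0/\rho$.*

*(c) For $\beta=2$, $\mathcal N(s)$ tends in law to the GUE count at density $\rho$ as $\kappa\to\infty$. For every $\kappa$,*

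$$
\langle I_2\rangle=\frac{\rho_0}{\rho}\int_0^\infty\frac{1+t/4}{(1+t)^{5/2}}\exp\Big[-\pi\kappa t\Big(\rho_1+\frac{\rho_0}{\sqrt{1+t}}\Big)\Big]dt,\tag{7}
$$

$$
R_2(s)=\Big(\frac{\pi^2\rho^4}{3}+\frac{\pi\rho_0\rho^2}{\kappa}+\frac{\rho_0^2}{2\kappa^2}\Big)s^2+O(s^4)\qquad(s\to0).\tag{8}
$$

Branch (A) is the ME. At depths $N^{-2/3+\epsilon}\le2-|E_N|\ll N^{2\gamma-4}$ we have $\kappa_N\to0$. There the levels are Poissonian and the states occupy single sites, although the spectra overlap and $\gamma<2$. At depths of order $N^{2\gamma-4}$, $\langle I_2\rangle$ falls from $1$ to $0$ as $\kappa$ grows, and for $\beta=2$ the counts pass from Poisson to GUE. The depth vanishes as $N\to\infty$, so this is consistent with the fixed-energy phase diagram of Ref. [6].

Branch (B) describes how coexistence ends. The two peaks at $W=0$ and $W=1$ merge into one at $\rho_0/\rho$, through the law of $W=1-\rho_1/Z$ given by (3).

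The weight also determines the information dimension $D_1=-\sum_j|\psi(j)|^2\ln|\psi(j)|^2/\ln2N$. We show in S5 that $D_1-(1-W)\to0$ in probability for the states in a bounded window. Thus $D_1$ does not self-average on branch (B). By Corollary 3(b), its limit satisfies

$$
\chi+\langle D_1\rangle=1\tag{9}
$$

on both branches. This is the relation proposed by Bogomolny and Giraud [12] for critical ensembles.

*Universality of the critical laws*: The shape of $\varrho_0$ away from $E_*$ only shifts the levels of $H_1$, and it drops out of the limit. The distribution of the coupling drops out too. We prove Theorems 1 and 2 for any $V$ with i.i.d. entries from a fixed law with mean zero, variance one and all moments finite, real if $\beta=1$. Only the statement about $D_1$ uses Gaussian $V$.

*Conclusion and Remarks*: For $5/3<\gamma\le2$, the ME of the Poisson–Gaussian model and the boundary of its coexistence phase are one transition, with exact critical laws (3) and (4). Several cases are not treated here. At $\gamma=5/3$ the depth $N^{2\gamma-4}$ reaches the Airy scale $N^{-2/3}$, and our reduction to circular ensembles no longer applies. The extended side is reached by taking $\kappa\to\infty$ after $N\to\infty$, and we make no claim about general sequences $\kappa_N\to\infty$. Sparse couplings and an orthogonal analogue of (4) also remain open.

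---

# Supplementary material

We first solve a model built from circular ensembles (S1, S2). We then identify it with model (1) restricted to finitely many Poisson levels (S3), and show that the other levels act as a shift (S4).

## S1. Spectral flow in the circular ensembles

Let $U$ be an $n\times n$ COE ($\beta=1$) or CUE ($\beta=2$) matrix. Regard $\phi\in\mathbb R^n$ as a diagonal matrix. Then $U_\phi=e^{i\phi/2}Ue^{i\phi/2}$ has the law of $U$ and the spectrum of $Ue^{i\phi}$. Let $A(U)$ be the sum of the eigenphases, taken in $[0,2\pi)$, and define the integer

$$
J(\phi)=\frac1{2\pi}\Big[\sum_j\phi_j+A(U)-A(U_\phi)\Big].
$$

Along an analytic path $\phi(e)$, an eigenphase with unit eigenvector $o$ has velocity $\sum_j\phi_j'|o_j|^2$. These velocities add up to $\sum_j\phi_j'$. Hence $J$ counts the passages of eigenvalues through $1$, and it is nondecreasing in each $\phi_j$. With $\mathbf 1_j$ the $j$th coordinate vector,

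$$
J(\phi+2\pi\mathbf 1_j)=J(\phi)+1,\qquad \mathbb EJ(\phi)=\sum_j\phi_j/2\pi .
$$

For fixed $\phi^0$, the function $J(\phi^0+\cdot)-J(\phi^0)$ has the law of $J(\cdot)$.

Part (i) of the next lemma adapts the proof of Minami's estimate in [13]. The velocity weighting in part (ii) is familiar from quantum graphs [14].

**Lemma S1.** *(i) If all $\phi_j\ge0$, then $\mathbb E\,J(J-1)\le(\mathbb EJ)^2$.*

*(ii) Let $\phi(e)$ be analytic with all $\phi_j'>0$. Sum over the $e$ at which $U_{\phi(e)}$ has eigenvalue $1$, with unit eigenvector $o$. For $\Phi\ge0$ depending on $e$ and the $|o_j|$,*

$$
\mathbb E\sum\Phi(e,o)=\frac n{2\pi}\int\mathbb E\Big[\Phi(e,o)\sum_j\phi_j'(e)|o_j|^2\Big]de,
$$

*where on the right $o$ is uniform on the real ($\beta=1$) or complex ($\beta=2$) unit sphere.*

*Proof.* (i) Switch on the phases one at a time, so that $J=\sum_jJ_j$ with increments $J_j\ge0$. For $t\in[0,2\pi)$, let a superscript $t$ mean that $U$ is replaced by $U_{t\mathbf 1_j}$. Monotonicity and the $2\pi$ shift rule give $J^t-1\le J$ and $\int_0^{2\pi}J_j^t\,dt=\phi_j$. By invariance,

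$$
\mathbb E\,J_j(J-1)=\int_0^{2\pi}\mathbb E\,J_j^t(J^t-1)\,\frac{dt}{2\pi}\le\frac{\phi_j}{2\pi}\,\mathbb EJ .
$$

Now sum over $j$.

(ii) By (i), the passages are almost surely simple. Replace $U$ by $e^{it}U$ and average over $t\in[0,2\pi)$. On each eigenphase branch $\theta(e)$, the sum over passages becomes $\int\Phi\,\theta'(e)\,de/2\pi$. At fixed $e$ the eigenvectors of $U_{\phi(e)}$ are Haar distributed, which gives the formula. ∎

For arbitrary $\phi$ and $\phi^0$, both $J(\phi)$ and $J(\phi^0)$ lie between $J(\phi\wedge\phi^0)$ and $J(\phi\vee\phi^0)$. Part (i) therefore gives

$$
\mathbb E|J(\phi)-J(\phi^0)|^2\le\Lambda+\Lambda^2,\qquad\Lambda=\|\phi-\phi^0\|_1/2\pi .\tag{S1}
$$

## S2. Determinant formula for the spectral flow

**Proposition S2.** *Let $\beta=2$ and $\phi\in(0,2\pi)^n$. Put*

$$
f(u)=\prod_j\Big(\cos\frac{\phi_j}2+iu\sin\frac{\phi_j}2\Big),\qquad
\mathcal K_f(u,u')=\frac1{2\pi i}\,\frac{f(u)/f(u')-1}{u-u'} .
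$$

*Let $\mathcal C$ be a smooth path from $-1$ to $1$ that avoids the vertical half-lines going up from the zeros $u_j=i\cot(\phi_j/2)$. Then*

$$
\mathbb E\,w^{J(\phi)}=\det[1+(w-1)\mathcal K_f],
$$

*where $\mathcal K_f$ acts by integration in $du'$ along $\mathcal C$.*

*Proof.* Both sides are polynomials in $w$ and continuous in $\phi$. We may thus take distinct $\phi_j$ and $w=e^{2\pi it}$ with $0<t<1$. The index $k$ runs over $0,\dots,n-1$. We write $\xi=e^{i\varphi}$ for a scalar phase $\varphi$, and $\xi_j=e^{i\phi_j}$.

*Character expansion.* The characters of $U(n)$ are $\mathrm{ch}_\lambda=\det[e^{i\lambda_l\theta_j}]/\det[e^{ik\theta_j}]$, indexed by integers $\lambda_1<\dots<\lambda_n$. Their dimensions are $d_\lambda=\Delta(\lambda)/\Delta_0$, where $\Delta$ is the Vandermonde product and $\Delta_0=\Delta(0,\dots,n-1)$. By Weyl's integration formula, the class function $e^{-itA}$ has coefficients

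$$
c_\lambda=\det\Big[\frac{1-\bar w}{2\pi i(\mu_l-k)}\Big],\qquad\mu_l=\lambda_l+t .
$$

The weights $|c_\lambda|^2$ are a special case of Olshanski's $zw$-measures [15]. Schur orthogonality gives

$$
\mathbb E\,w^{J}=e^{it\sum\phi_j}\,\mathbb E\big[e^{-itA(Ue^{i\phi})}e^{itA(U)}\big]
=\sum_\lambda\frac{|c_\lambda|^2}{d_\lambda}\,\frac{\det[e^{i\mu_l\phi_j}]}{\det[\xi_j^k]} .
$$

Set

$$
\omega=\frac{|1-w|^2}{4\pi^2},\qquad P(\mu)=\prod_k(\mu-k),\qquad R_k(\mu)=\frac{P'(k)}{(\mu-k)P(\mu)} .
$$

Cauchy's determinant is $\det[1/(\mu_l-k)]=\pm\Delta(\lambda)\Delta_0/\prod_lP(\mu_l)$, and $\prod_kP'(k)=\pm\Delta_0^2$. Both signs equal $(-1)^{n(n-1)/2}$. Hence $|c_\lambda|^2/d_\lambda=\det[\omega R_k(\mu_l)]$. The Cauchy–Binet formula, whose sums converge absolutely, yields

$$
\mathbb E\,w^{J}=\frac{\det[\Psi_k(\phi_j)]}{\det[\xi_j^k]},\qquad
\Psi_k(\varphi)=\omega\sum_{\mu\in\mathbb Z+t}R_k(\mu)e^{i\mu\varphi}.\tag{S2}
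$$

*Evaluation of $\Psi_k$.* For $0<\varphi<2\pi$, the Fourier series of $e^{-it\varphi}$ and its integral give

$$
\omega\sum_\mu\frac{e^{i\mu\varphi}}{\mu}=\frac{w-1}{2\pi i},\qquad
\omega\sum_\mu\frac{e^{i\mu\varphi}}{\mu^2}=1+\frac{w-1}{2\pi i}\,i\varphi .
$$

The function $R_k$ is $(\mu-k)^{-2}$ plus simple poles at $0,\dots,n-1$. Therefore

$$
\Psi_k=\xi^k+\frac{w-1}{2\pi i}\,L_k,\qquad L_k(\varphi)=\sum\operatorname{Res}_\mu R_k(\mu)e^{i\mu\varphi}.
$$

The function $L_k$ has two properties. It equals $i\varphi\xi^k$ plus a polynomial in $\xi$ of degree less than $n$. It is also $O(\varphi^n)$ as $\varphi\to0$, because $R_k(\mu)=O(\mu^{-n-1})$ at infinity. These properties determine it, since a polynomial of degree less than $n$ that vanishes to order $n$ at $\xi=1$ is zero.

*Identification with $\mathcal K_f$.* The range of $\mathcal K_f$ consists of polynomials of degree less than $n$, so the determinant can be computed on that space. Use the basis $\pi_k(u)=(u-1)^k(u+1)^{n-1-k}$. At $u=i\cot(\varphi/2)$ we have $\pi_k(u)=(u+1)^{n-1}\xi^k$. At the same point define

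$$
\tilde L_k(\varphi)=(u+1)^{1-n}\int_{-1}^{1}\frac{\pi_k(u')}{u'-u}\,du',
$$

along a path passing below $u$. On such a path $\int du'/(u'-u)=i\varphi$. Splitting off $\pi_k(u)$ in the numerator shows that $\tilde L_k$ has the first property. It has the second because it is $O(|u|^{-n})$ as $u\to i\infty$. Thus $\tilde L_k=L_k$.

Since $f(u_j)=0$, we obtain

$$
\big([1+(w-1)\mathcal K_f]\pi_k\big)(u_j)=(u_j+1)^{n-1}\Psi_k(\phi_j).
$$

Take the determinant in $(k,j)$ and divide by $\det[\pi_k(u_j)]$. The result is (S2). ∎

## S3. Finitely many Poisson levels

Put

$$
r=\varrho_1(E_N),\quad\alpha^2=\frac{\kappa_N}\pi,\quad\tau=-\frac{E_N}{2r},\quad Y=Nr(H_1-E_N),\quad x_i=N(b_i-E_N)-\alpha^2\tau,
$$

and label the sites by increasing $|x_i|$. By (2), $\tau=O(N^{1/3})$ and $Nr^3\ge N^\epsilon$ for large $N$. The $x_i$ therefore converge in law to the Poisson process of the main text.

Since $\varrho_0$ is bounded, $\sum_i|x_i|^{-1}\le\ln^2N$ with probability tending to one. For the same reason, $\Sigma_m=\sum_{i>m}x_i^{-2}$ tends to zero in probability as $N\to\infty$ and then $m\to\infty$.

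Let $V_m$ consist of the first $m$ rows of $V$, and let $\sigma_m=\alpha^2\sum_{i>m}1/x_i$. Define

$$
M_m(\eta,z)=\begin{pmatrix}\mathrm{diag}(x_i+\alpha^2\tau-\eta_i)_{i\le m}&\alpha V_m\\ \alpha V_m^\dagger&Y-\sigma_m-z\end{pmatrix}.
$$

On the line $\eta_i=e$, $z=re$, this matrix is congruent through $\mathrm{diag}(1,\sqrt r)$ to $\mathcal H_m-e$. Here $\mathcal H_m$ is Hermitian and independent of $e$, and $\mathcal H_N=N(\mathcal H-E_N)$.

In this section $m$ is fixed. We condition on the $x_i$, and may assume that $x_1,\dots,x_m$ converge and that $\sigma_m=O(\ln^2N)$. Write $U=e^{i\Theta}$ and consider the two matrix functions

$$
B(z)=N(Y-\sigma_m-z)^{-1}-\tau,\qquad B^\circ(z)=-\pi\cot\Big(\frac\Theta2+\frac{\pi z}n\Big).
$$

For either one, let $\operatorname{tr}B$ be the normalized trace and $K$ the upper-left $m\times m$ corner. Define the entire function

$$
\Xi(\eta,z)=\exp\Big(-\int_i^z\operatorname{tr}B\Big)\det\big[\mathrm{diag}(x_i-\eta_i)-\alpha^2K(z)\big].
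$$

In the circular version $\Xi^\circ$ we use the limiting $x_i$ and $\alpha^2=\kappa/\pi$.

The next lemma is an energy-dependent form of the known equivalence between Hamiltonian and circular models of scattering [16]. Its proof follows the approach of [17] to random Herglotz functions. We use three published facts.

1. The eigenvalues of $H_1$, rescaled to unit density around $E_N'$, converge to Sine$_\beta$ whenever $N^{2/3}(2-|E_N'|)\to\infty$ [18].
2. For $|E|\le2$ and small $v>0$, $\operatorname{tr}(H_1-E-iv)^{-1}$ differs from the semicircle Stieltjes transform $m_{\rm sc}(E+iv)$ by $O(1/(Nv))$ in $L^2$ [19].
3. The rescaled eigenphases of $U$ converge to Sine$_\beta$, and $\mathbb E|\operatorname{Tr}U^l|^2\le2n$ for $l\ge1$ [20].

**Lemma S3.** *As $N\to\infty$ and $n\to\infty$, the functions $\Xi$ and $\Xi^\circ$ converge in law, locally uniformly, to the same limit $\Xi_\infty$. So does $e^{\tau z}\det M_m(\eta,z)$, after multiplication by a nonzero constant.*

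*Proof.* In both cases, for $L>0$,

$$
K(z)=K(iL)+\sum_k\frac{(z-iL)\,\chi_k\chi_k^\dagger}{(y_k-z)(y_k-iL)} .\tag{S3}
$$

The same formula without $\chi_k\chi_k^\dagger$ holds for $\operatorname{tr}B$. The poles $y_k$ converge to Sine$_\beta$, by facts 1 and 3. The vector $\chi_k$ consists of the first $m$ components of the corresponding eigenvector, multiplied by $\sqrt N$ or $\sqrt n$. The eigenvectors are Haar distributed and independent of the poles, so these marks converge to independent standard Gaussian vectors.

We claim that $\operatorname{tr}B(iL)\to i\pi$ and $K(iL)\to i\pi\mathbb 1$ in probability, when the dimension and then $L$ tend to infinity.

In the Gaussian case use fact 2, together with $m_{\rm sc}(E_N)=r(\tau+i\pi)$ and $m_{\rm sc}'=O(1/r)$ nearby. This gives, in $L^2$,

$$
\operatorname{tr}B(iL)=i\pi+O(1/L)+O\big((L+|\sigma_m|)/(Nr^3)\big).
$$

In the circular case,

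$$
\operatorname{tr}B^\circ(iL)=i\pi\Big(1+\frac2n\sum_{l\ge1}e^{-2\pi lL/n}\operatorname{Tr}U^l\Big).
$$

The traces are centered and uncorrelated, so the variance is $O(1/L)$ by fact 3. In either case, averaging over the Haar eigenvectors bounds the mean square of each entry of $K-\operatorname{tr}B$ by $C\,\mathbb E\|B-\operatorname{tr}B\|_{\rm HS}^2/\dim^2$. At $z=iL$ this is $O(1/L)$, which proves the claim.

For fixed $L$, the terms of (S3) with $|y_k|>L'$ are negligible as $L'\to\infty$, because

$$
\sum_{|y_k|>L'}\frac{\|\chi_k\|^2}{y_k^2}\le\frac2{L'}\operatorname{Tr}\operatorname{Im}K(iL').
$$

The same argument applies to $\operatorname{tr}B$. The series thus converge jointly to the corresponding series over the marked sine process. Letting $L\to\infty$ shows that $(\operatorname{tr}B,K)$ has the same limit law in both cases, locally uniformly away from the poles. The maximum principle extends the convergence of $\Xi$ across the poles.

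Finally, let $T=(V_mV_m^\dagger/N)^{1/2}$, which is $1+O(N^{-1/2})$ in probability. By Schur's formula and the invariance of $H_1$, the function $e^{\tau z}\det M_m$ is distributed as a constant times $\Xi$, with $K$ replaced by $TKT+\tau(T^2-1)$. Since $\tau=O(N^{1/3})$, this replacement does not change the limit. ∎

We now connect $\Xi^\circ$ with S1. For real arguments put

$$
\phi_j=\frac{2\pi z}n+\vartheta_j,\qquad
\vartheta_j=2\operatorname{arccot}\frac{x_j-\eta_j}\kappa\in(0,2\pi)\ \ (j\le m),\qquad\vartheta_j=0\ \ (j>m).
$$

Let $\tilde U=e^{2\pi iz/n}U$, so that $\tilde U(1-\tilde U)^{-1}=-\tfrac12-\tfrac i{2\pi}B^\circ(z)$. The matrix $e^{i\vartheta}-1$ has rank $m$, and the matrix determinant lemma gives

$$
\det(1-U_\phi)=\det(1-\tilde U)\,\det\Big[\mathrm{diag}\Big(\cot\frac{\vartheta_j}2\Big)_{j\le m}-\frac{K^\circ(z)}\pi\Big]\prod_{j\le m}\frac{e^{i\vartheta_j}-1}{2i}.
$$

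Hence, with a smooth nonvanishing factor $C(\eta)$,

$$
\Xi^\circ(\eta,z)=C(\eta)\,e^{-i\pi z}\det(1-U_\phi).\tag{S4}
$$

This identity has two consequences.

*Levels and intensities.* Restrict $\Xi^\circ$ to the line $\eta_i=e$, $z=(\rho_1+1/n)e$. Its zeros are real, because $K^\circ$ is Herglotz. By (S4) they are the passages counted by $J$, and $\vartheta_j'=2\pi\mathcal L(x_j-e)$. Lemma S1(i), averaged over the Poisson levels, bounds the second factorial moment of the count in an interval $I$ by $C|I|^2$, uniformly in $n$ and $m$. So the counts are uniformly integrable, and

$$
\mathbb P(\text{two levels in }[-R,R]\text{ are closer than }\delta)\le C_R\,\delta .\tag{S5}
$$

The limit $\Xi_\infty$ does not vanish on the limiting line when $\operatorname{Im}e>0$. For $\rho_1=0$ this uses that $0$ is almost surely not a pole. By Hurwitz's theorem, the levels of $\mathcal H_m$ and the circular zeros converge to the same process, which is simple by (S5).

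At a simple level, first-order perturbation theory expresses $|\psi(i)|^2$ as $\partial_{\eta_i}\det M_m$ divided by the derivative of $\det M_m$ along the line. These ratios converge as well. Call the limiting marked process $\mathcal P_m$. In the circular model the same ratio is a ratio of eigenphase velocities,

$$
\frac{\mathcal L(x_i-e)\,n|o_i|^2}{\rho_1+1/n+\sum_{j\le m}\mathcal L(x_j-e)\,n|o_j|^2}.
$$

The denominator is exactly the weight in Lemma S1(ii). The variables $n|o_j|^2$ converge in law to $|\chi_j|^2$ and are uniformly integrable. So $\mathcal P_m$, with marks indexed by site, satisfies

$$
\mathbb E\sum_n\Phi\big(e_n,(|\psi_n(i)|^2)_{i\le m}\big)=\int\mathbb E\Big[Z_m(e)\,\Phi\big(e,(a_i(e)/Z_m(e))_{i\le m}\big)\Big]de,\tag{S6}
$$

where $a_i(e)=\mathcal L(x_i-e)|\chi_i|^2$ and $Z_m(e)=\rho_1+\sum_{i\le m}a_i(e)$.

*Tightness uniform in $m$.* Let $\mathcal G_m$ be the lower-right block of $M_m^{-1}$ at real $(\eta,z)$. The first two $z$-derivatives of $-\ln(e^{\tau z}\det M_m)$ are $\operatorname{Tr}\mathcal G_m-\tau$ and $\operatorname{Tr}\mathcal G_m^2$. By (S4), $-\partial_z\ln\Xi^\circ$ is the function $\operatorname{tr}B^\circ$ with $U$ replaced by $U_\vartheta$. Its law does not depend on $m$, $x$ or $\eta$. This reflects the invariance of the sine process under rank-one steps [21].

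Also $\Xi_\infty(\eta,\cdot)\not\equiv0$, since $\operatorname{Im}K(i)$ is positive definite in the limit, and the sine process almost surely has no point at a given position. Consequently, along any convergent sequence of real parameters,

$$
(\operatorname{Tr}\mathcal G_m-\tau,\ \operatorname{Tr}\mathcal G_m^2)\ \text{ converges in law to a finite limit whose law is independent of }m.\tag{S7}
$$

## S4. Removal of the distant levels

Write $n_-$ for the number of negative eigenvalues.

**Lemma S4.** *Let $\eta_i$ and $z$ be real and bounded by $R$. Condition on $H_0$, $H_1$ and $V_m$. Suppose that $M_m$ is invertible, with $|\operatorname{Tr}\mathcal G_m-\tau|\le L$ and $\operatorname{Tr}\mathcal G_m^2\le L$. Then, with probability at least $1-C\Sigma_m$, the matrix $M_N$ is invertible and*

$$
n_-(M_N)=n_-(M_m)+\#\{k>m:x_k<0\}.
$$

*The constant $C$ depends only on $L$, $R$, $\sup_N\kappa_N$ and the moments of $V$.*

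*Proof.* We may assume that $\Sigma_m$ is small, so that $|x_k|$ is large for all $k>m$. Add the sites one at a time. Suppose that $\mathcal G=\mathcal G_{k-1}$ obeys the two bounds with $L+1$ in place of $L$. Let $v^\dagger$ be the $k$th row of $V$, and put $\theta=\alpha^2/x_k$.

First, changing $\sigma_{k-1}$ to $\sigma_k$ adds $\theta$ to the lower block. Since $|\theta|\,\|\mathcal G\|\le1/2$, no eigenvalue crosses zero during this change, and $\mathcal G$ becomes $\hat{\mathcal G}=\mathcal G(1+\theta\mathcal G)^{-1}$.

Second, attach site $k$. Its Schur complement is $x_k-Q$, where $Q=\eta_k+\alpha^2(v^\dagger\hat{\mathcal G}v-\tau)$, and

$$
\mathcal G_k=\hat{\mathcal G}+\frac{\alpha^2\,\hat{\mathcal G}vv^\dagger\hat{\mathcal G}}{x_k-Q}.
$$

The vector $v$ is independent of $\mathcal G$. For any fixed matrix $D$, every $L^p$ norm of $v^\dagger Dv-\operatorname{Tr}D$ is $O(\|D\|_{\rm HS})$. Hence $Q$ and $\|\mathcal Gv\|^2$ have bounded conditional moments. In particular $|Q|\le|x_k|/2$ except with probability $Cx_k^{-2}$.

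On this event, $n_-$ increases by one if $x_k<0$ and is unchanged otherwise. Moreover,

$$
\mathcal G_k-\mathcal G=\theta\,\mathcal G(vv^\dagger-1)\mathcal G+\mathcal R,
$$

where $\mathcal R$ has trace norm at most $Cx_k^{-2}(1+|Q|)(1+\|\mathcal Gv\|^2)$. For $p=1,2$ this gives

$$
\operatorname{Tr}\mathcal G_k^p-\operatorname{Tr}\mathcal G^p=p\theta\big(v^\dagger\mathcal G^{p+1}v-\operatorname{Tr}\mathcal G^{p+1}\big)+\varepsilon_{k,p}.
$$

The first term is a martingale difference with conditional variance at most $Cx_k^{-2}$. The conditional mean of $|\varepsilon_{k,p}|$, restricted to the event above, is also at most $Cx_k^{-2}$.

Stop at the first step at which $|Q|>|x_k|/2$ or one of the two bounds with $L+1$ fails. A union bound, Doob's inequality for the stopped martingales and Markov's inequality for the remainders show that stopping has probability at most $C\Sigma_m$. ∎

## S5. Derivation of the results in the main text

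**Proof of Theorem 1.** Let $\Pi$ be the projection on one fixed Poisson site or on the whole Gaussian block. For $e$ and $t$ real, $\mathcal H_m+t\Pi-e$ is congruent to $M_m$ at suitable real parameters. The correction in Lemma S4 does not depend on these parameters, so it cancels in interval counts. By (S7), the matrices $\mathcal H_N+t\Pi$ and $\mathcal H_m+t\Pi$ therefore have equally many levels in any fixed interval, with probability tending to one as $N\to\infty$ and then $m\to\infty$. Using a fine grid, their levels in a bounded window can be matched to any prescribed accuracy.

By (S5), the levels at $t=0$ are $\delta$-separated with probability $1-O(\delta)$. For $|t|<\delta/4$, such a level moves by $t\|\Pi\psi\|^2+O(t^2/\delta)$. Choosing $t$ small and then the grid fine shows that the weights $\|\Pi\psi\|^2$ of matched levels also agree to any prescribed accuracy.

Apply this to the first $j$ sites and to the Gaussian block. By (S6), the remaining weight in $\mathcal P_m$ is small for large $j$, uniformly in $m$. By normalization it is then small for $\mathcal H_N$ too. Thus the marks match in $\ell^1$, and decreasing rearrangement does not increase this distance.

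It follows that the laws of $\mathcal P_m$ form a Cauchy sequence in the Prokhorov metric, and that the full process converges to their limit. The limit is simple by (S5). It is stationary because $E_N+a/N$ satisfies the hypotheses with the same $\rho_0,\rho_1,\kappa$ for every fixed $a$. Letting $m\to\infty$ in (S6), with uniform integrability and stationarity of $\{x_i\}$, gives the density $\mathbb EZ=\rho$ and Eq. (3).

If $\kappa_N\to0$, the proof of Lemma S3 shows that $\Xi_\infty$ is $\prod_{i\le m}(x_i-\eta_i)$ times a function of $z$ whose zeros form the sine process. Then (S5) and (S7) hold directly, and $\mathcal P_m$ is the decoupled process. The same matching argument applies. ∎

**Proof of Theorem 2.** In the circular model, the count in $I=(-s/2,s/2]$ has the law of $J(\phi)$ with $\phi_j=2\pi(\rho_1+1/n)s/n+\varphi_j$. Here $\varphi_j$ is the increment of $\vartheta_j$ over $I$. The subtraction formula for the cotangent gives

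$$
\cot\frac{\varphi_j}2=\frac{x_j^2+\kappa^2-s^2/4}{\kappa s}\qquad(j\le m).
$$

Apply Proposition S2 on the path

$$
u(y)=\frac{2y}s-i\,\frac{s^2/4-y^2}{\kappa s},\qquad|y|\le s/2 .
$$

It meets the imaginary axis only at $-is/4\kappa$, which lies strictly below every $u_j$ for large $n$. On this path $\kappa^2-s^2/4+i\kappa su=\zeta^2$. As $n\to\infty$, $f$ therefore converges locally uniformly to a constant times

$$
e^{\pi\rho_1\zeta^2/\kappa}\prod_{j\le m}(x_j^2+\zeta^2).
$$

Since $du'/(u-u')=2i\zeta'dy'/(\zeta^2-\zeta'^2)$, the kernel converges uniformly to (5) with the product restricted to $j\le m$. As $m\to\infty$ this converges uniformly to (5), almost surely, because $\sum_ix_i^{-2}<\infty$.

The Fredholm determinants converge by Hadamard's inequality. They are probability generating functions, so they are bounded by $1$ for $|w|\le1$, and we may average over the $x_i$. The counts converge in law because the limit has no level at $\pm s/2$ almost surely. ∎

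**Derivation of Eq. (6).** Differentiating (4) as $w\uparrow1$ gives

$$
\mathbb E\,\mathcal N(\mathcal N-1)=\mathbb E\iint\big[\mathcal K(y,y)\mathcal K(y',y')-\mathcal K(y,y')\mathcal K(y',y)\big]dy\,dy'.
$$

On the diagonal, $\mathcal K(y,y)=\frac\zeta\pi\big[\pi\rho_1/\kappa+\sum_i(x_i^2+\zeta^2)^{-1}\big]$. By Campbell's formula the bracket has mean $h$, and the brackets at $y$ and $y'$ have covariance $c$. The Poisson product formula gives $\mathbb E\,F(\zeta)/F(\zeta')=e^{qh'}$. These three identities give (6). Fubini's theorem applies because $|\mathcal K|\le C\exp[C\sum_i(1+x_i^2)^{-1}]$, which has all moments.

**Proof of Corollary 3.** *Counts in (a) and (b).* Apply (S1), with $\phi^0$ obtained by replacing $\varphi_j$ with $2\pi\mathbb 1(x_j\in I)$ for $j\le m$. In the limit, $J(\phi^0)$ becomes the sum $\mathcal N_0$ of independent Poisson and sine counts. The quantity $\Lambda$ is bounded by a Poisson sum of terms in $[0,1]$, with mean

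$$
\bar\Lambda=\rho_0\int|\mathcal L*\mathbb 1_I-\mathbb 1_I|\,dx=O\big(\rho_0\kappa\ln(2+s/\kappa)\big).
$$

Passing to a subsequential limit of these couplings gives $\mathbb E|\mathcal N-\mathcal N_0|^2\le2\bar\Lambda+\bar\Lambda^2$. This proves the limit $\kappa\to0$. It also gives $\chi=\rho_0/\rho$, since $\mathrm{Var}\,\mathcal N_0=\rho_0s+O(\ln s)$ [20].

*Eigenvectors in (a) and (b).* Equation (3) gives $\langle W\rangle=\rho_0/\rho$. With Mecke's formula and the substitution $x=\kappa t$, it also gives

$$
\langle I_2\rangle=\frac{\rho_0}\rho\int\frac{dt}{\pi(1+t^2)}\;\mathbb E\,\frac{|\chi_0|^4}{|\chi_0|^2+\pi\kappa Z(1+t^2)},
$$

where $\chi_0$ is a standard Gaussian independent of $Z$. As $\kappa\to0$, $\kappa Z\to0$ in probability. As $\kappa\to\infty$, $Z\to\rho$ in $L^2$. Dominated convergence gives both limits of $\langle I_2\rangle$, and $W=1-\rho_1/Z$ concentrates in the second case.

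*Part (c).* As $\kappa\to\infty$, the law of large numbers gives $\partial_y\ln F\to2\pi i\rho$ uniformly on $I$. Thus $\mathcal K$ tends uniformly to $(e^{2\pi i\rho(y-y')}-1)/[2\pi i(y-y')]$, which is conjugate to the sine kernel.

For $\beta=2$ the $|\chi_i|^2$ are exponential. Hence $\mathbb Ee^{-uZ}=e^{-\rho_1u-\Omega(u)}$, with

$$
\Omega(u)=\rho_0\int\frac{u\mathcal L(x)}{1+u\mathcal L(x)}\,dx=\frac{\rho_0u}{\sqrt{1+u/(\pi\kappa)}} .
$$

Writing $1/Z=\int_0^\infty e^{-uZ}du$ and using Mecke's formula gives $\rho\langle I_2\rangle=-\int_0^\infty\Omega''e^{-\rho_1u-\Omega}\,du$. The substitution $u=\pi\kappa t$ yields (7).

For (8), put $\bar h=(h+h')/2$ and note that $h'-h=qc$. Then $e^{qh'}+e^{-qh}=2e^{cq^2/2}\cosh(q\bar h)$, so the bracket in (6) equals

$$
-q^2\Big(\frac{\bar h^4}{12}+\frac{c\bar h^2}2+\frac{c^2}2\Big)+O(q^4).
$$

As $s\to0$ we have $q^2\sim-4\kappa^2(y-y')^2$, $\bar h\to\pi\rho/\kappa$ and $c\to\pi\rho_0/(2\kappa^3)$. The integral (6) is even and analytic in $s$ near zero, so differentiating twice gives (8). ∎

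**The information dimension.** Let $V$ be Gaussian. The law of $(H_1,V)$ is then invariant under rotations of the Gaussian block. Given all $(e_n,\mathbf p_n)$, the direction of each $\psi_n$ in that block is thus uniform on the sphere. This block contributes $(1-W)\ln N+O(1)$ to the entropy, in probability.

For any $j$, the Poisson block contributes at most $\ln j+1+(\sum_{i>j}p_i)\ln N$. This is $o(\ln N)$ in probability, because the marks converge in $\ell^1$. The number of levels in a bounded window is tight, so $D_1-(1-W)\to0$ for all of them simultaneously. Corollary 3(b) now gives (9). ∎
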